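# THE EXACT PRICE OF ADAPTIVITY OVER TRANSLATION-INVARIANT SPACES WITH AN UNCONDITIONAL WAVELET BASIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block thresholding shows that adapting to certain large function classes need not cost a logarithmic factor. We determine the cost of adapting to the balls of *all* translation-invariant normed spaces in which the Meyer wavelets are unconditional, with unconditionality constant at most a fixed, sufficiently large number. The target is a density on the circle with a known upper bound. For mean integrated squared error, the smallest factor within which one estimator can match the minimax risk (plus $n^{-1}$) of every such class has exact order $(\log n)^{1/2}$. A block threshold rule attains it. For squared $L_p$ loss, $1<p<\infty$, and $q$-normed spaces, $0<q\le1$, the exact order is $(\log n)^{1-q/p}$, and one rule with data-driven blocks attains it for all $p$ and $q$.

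Among those classes whose minimax risk is $O(n^{-2s/(1+2s)})$ there is a sharp transition. If $s>(p/q-1)/2$, the data-driven rule attains this rate on all of them, and in the normed case they are exactly the classes bounded in the Besov space $B_{s,1,\infty}$. If $0<s\le(p/q-1)/2$, every sequence of estimators loses the factor $(\log n)^{2s/(1+2s)}$ on some fixed class, for all large $n$, and no more than this need be lost.

*AMS subject classifications.* Primary 62G07; secondary 62G20, 62C20.

*Key words and phrases.* Adaptivity, block thresholding, density estimation, logarithmic penalty, maximal space, minimax, translation invariance.

## 1. Introduction.

Much of the appeal of wavelet thresholding is that it need not be told what kind of function it is estimating. Suppose a function class is a ball in a space for which wavelets form an unconditional basis. Under mild conditions, one term-by-term threshold rule then comes within a factor of order $\log n$ of the minimax mean squared error; see Donoho (1993) and Donoho, Johnstone, Kerkyacharian and Picard (1995). It is tempting to regard the logarithm as the cost of this generality. Hall, Kerkyacharian and Picard (1998) challenged that view. By keeping or discarding coefficients in blocks they obtained the rate $n^{-2s/(1+2s)}$, for $s>1/2$, over Besov balls enlarged by jumps or other perturbations. Their Remark 4.4 also takes up the question of how large a space can be if that rate is to hold on it.

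Later work has followed two lines. The first removes the logarithm on particular scales of classes. For block rules see Cai (1999) and Chicken and Cai (2005), and for other methods see Birgé and Massart (2001), Johnstone and Silverman (2005), Zhang (2005) and Schmidt-Hieber (2013). Neykov (2026) obtains near-minimax estimators for balls of permutation-symmetric norms. The second line finds the largest set on which a given procedure has a given rate; see Cohen, DeVore, Kerkyacharian and Picard (2001), Autin, Le Pennec, Loubes and Rivoirard (2010) and Autin, Freyermuth and von Sachs (2014).

To our knowledge, neither line determines what the original generality costs. The known obstructions are of other kinds. Those of Lepskii (1990) and Cai and Low (2005) concern linear functionals, and that of Cai (2008) concerns rules which pool too few coefficients. Donoho and Johnstone (1994) showed that $\log n$ must be paid to compete with an oracle who knows where the large coefficients are. But the usual function spaces give no such information, because they are invariant under translation.

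In the present paper we consider all translation-invariant spaces in which wavelets are unconditional, with a common bound on the unconditionality constant. We work with bounded densities on the circle and with Meyer wavelets. For normed spaces and squared error, the price of adapting to all of them is of order $(\log n)^{1/2}$, provided the common bound is large enough. Block thresholding with logarithmic block length pays just this price. It is therefore optimal, up to constants, among all estimators. We also find the price for $L_p$ loss, $1<p<\infty$, and for quasi-normed spaces.

A finer picture emerges among classes with a given polynomial rate. Take normed spaces and squared error again, with rate $n^{-2s/(1+2s)}$. When $s>1/2$ there is no penalty, and $B_{s,1,\infty}$ is the largest space in the family on which the rate can be attained by any method. When $s\le1/2$ there is no largest space, and the whole factor $(\log n)^{2s/(1+2s)}$ associated with term-by-term thresholding is unavoidable.

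The square root arises as follows. Suppose a convex class contains a function with $k$ scattered coefficients of size $an^{-1/2}$, where $1\le a\le(\log n)^{1/2}$. A threshold rule may miss them, at a cost of $ka^2/n$. The hyperrectangle bound of Donoho, Liu and MacGibbon (1990) certifies a minimax risk of only $k/n$. However, the average of $a$ random translates of the function is also in the class, and it has about $ka$ coefficients at the noise level. So the minimax risk is at least of order $ka/n$, and the rule loses at most the factor $a$. Conversely, let the class be generated by the translates of one random pattern of coefficients. A statistician who knows the pattern can use its translates as blocks and achieve $ka/n$. One who does not know it cannot find the coefficients.

Section 2 defines the estimators and Section 3 the function classes. Section 4 states and discusses the results, which are proved in Section 5.

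## 2. Threshold rules with fixed and data-driven blocks.

**2.1. Summary.** Section 2.2 lists the properties of wavelets that we use. Section 2.3 describes a version of the estimator of Hall, Kerkyacharian and Picard (1998), and Section 2.4 a rule whose blocks are chosen by the data. Throughout, $X_1,\dots,X_n$ are independent with density $f\le A$ on $\mathbb T=\mathbb R/\mathbb Z$, where $A\ge2$ is known and $n\ge2$. Put
$$\varepsilon=n^{-1/2},\qquad I=\lfloor\log_2n\rfloor .$$

**2.2. Wavelets.** Let $\psi_{ij}$, $i\ge0$, $j\in\mathbb Z/2^i\mathbb Z$, be the periodized Meyer wavelets. With the constant function they form an orthonormal basis of $L_2(\mathbb T)$. Write $\lambda=(i,j)$, $x_{ij}=j2^{-i}$ and $\beta_\lambda(g)=\int g\psi_\lambda$, and let $|x-y|$ denote distance on $\mathbb T$. The following facts are standard [Meyer (1990), Wojtaszczyk (1997)].

We have $\psi_{ij}=\psi_{i0}(\cdot-x_{ij})$ and, for every $L$,
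$$|\psi_{ij}(x)|+2^{-i}|\psi_{ij}'(x)|\le C_L2^{i/2}(1+2^i|x-x_{ij}|)^{-L}.\tag{2.1}$$
Consequently
$$\Big\|\sum_jd_j\psi_{ij}\Big\|_p\le C2^{i(1/2-1/p)}\|d\|_{\ell_p},\qquad1\le p\le\infty.\tag{2.2}$$
Wavelets whose levels differ by two or more have disjoint Fourier spectra. The partial sums of the expansion over complete levels are uniformly bounded operators on $L_\infty$.

For $1<p<\infty$ the basis is unconditional in $L_p$. That is, multiplying the coefficients by numbers in $[-1,1]$ increases the norm by at most a constant factor. Define
$$w_i=2^{i(p/2-1)},\qquad W(\Lambda)=\sum_{(i,j)\in\Lambda}w_i .$$
Temlyakov's property [Temlyakov (1998), Kerkyacharian and Picard (2000)] states that, uniformly in finite sets $\Lambda$ and in the signs,
$$\Big\|\sum_{\lambda\in\Lambda}\pm\psi_\lambda\Big\|_p\asymp W(\Lambda)^{1/p}.\tag{2.3}$$
Grouping coefficients by size, we deduce that
$$\Big\|\sum_\lambda d_\lambda\psi_\lambda\Big\|_p\le C\sum_aa\varepsilon\,W\{\lambda:a\varepsilon<|d_\lambda|\le2a\varepsilon\}^{1/p}.\tag{2.4}$$
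Here and below, sums over $a$ run over integer powers of 2.

**2.3. Consecutive blocks.** The coefficients $\beta_{ij}=\beta_{ij}(f)$ satisfy $|\beta_{ij}|\le b_i$, where $b_i=A\|\psi_{i0}\|_1\le b2^{-i/2}$ for a constant $b=b(A)\ge1$. Let $\hat\beta_{ij}=n^{-1}\sum_m\psi_{ij}(X_m)$, and let $\tilde\beta_{ij}$ be the point of $[-b_i,b_i]$ nearest to $\hat\beta_{ij}$. This clipping gives Gaussian-type tails even at the finest levels. Fix a threshold constant
$$c\ge\max(1,17C_0),$$
where $C_0=C_0(A)$ is the constant in Lemma 5.2.

Divide level $i$ into blocks $B$ of consecutive positions, with $i+1\le|B|\le2(i+1)$. Put
$$\hat f_B=1+\sum_{i=0}^I\sum_B\Big(\sum_{j\in B}\tilde\beta_{ij}\psi_{ij}\Big)\,\mathbf 1\Big\{\sum_{j\in B}\tilde\beta_{ij}^2>4c|B|/n\Big\}.$$
Blocks of logarithmic length were proposed by Cai (1999).

**2.4. Data-driven blocks.** For $1\le k\le2^i$ let
$$t_{ik}=\{cn^{-1}\log(e2^i/k)\}^{1/2}.$$
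Call a set $B$ of positions at level $i$, consecutive or not, *significant* if $|\tilde\beta_{ij}|>2t_{i|B|}$ for all $j\in B$. Since $t_{ik}$ decreases in $k$, a union of significant sets is significant. Let $\hat B_i$ be the largest one, possibly empty, and put
$$\hat f=1+\sum_{i=0}^I\sum_{j\in\hat B_i}\tilde\beta_{ij}\psi_{ij}.$$
This is a levelwise step-up rule, of the kind studied for Gaussian data by Abramovich, Benjamini, Donoho and Johnstone (2006). It depends on neither the loss nor the function class.

## 3. Translation-invariant function classes.

**3.1. Summary.** We describe function classes by three structural properties, with no smoothness assumption. We then define the price of adapting to all of them.

**3.2. The classes.** For $0<q\le1$ and $\kappa\ge1$, let $\mathscr K(q,\kappa)$ be the family of nonempty sets $K\subseteq L_2(\mathbb T)$ with the following properties.

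(K1) If $g,h\in K$ and $|x|^q+|y|^q\le1$, then $xg+yh\in K$.

(K2) If $g\in K$, then $g(\cdot-u)\in K$ for every $u\in\mathbb T$.

(K3) If $g\in K$, then $\sum_\lambda\mu_\lambda\beta_\lambda(g)\psi_\lambda\in\kappa K$ for every finitely supported array with $|\mu_\lambda|\le1$.

The corresponding class of densities is
$$\mathscr F(K)=\Big\{f:\ 0\le f\le A,\ \int f=1,\ f-1\in K\Big\}.$$

For $q=1$, condition (K1) says that $K$ is convex and symmetric, as the ball of a normed space is. Smaller $q$ admits quasi-normed spaces. Condition (K3) says that the wavelets are unconditional, with constant $\kappa$.

Periodic Besov and Triebel–Lizorkin balls of any radius, intersected with $L_2$, are examples for suitable $q$ and $\kappa$. The family $\mathscr K(q,\kappa)$ is closed under sums and intersections. Thus the periodic versions of the perturbation classes of Hall, Kerkyacharian and Picard (1998) are examples too.

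**3.3. The price of adaptivity.** Fix $1<p<\infty$. For an estimator $\tilde f$ define
$$R_n(\tilde f;K)=\sup_{f\in\mathscr F(K)}E\|\tilde f-f\|_p^2,\qquad R_n(K)=\inf_{\tilde f}R_n(\tilde f;K).$$
The price of not knowing $K$ is
$$\Pi_n(p,q,\kappa)=\inf_{\tilde f}\ \sup_{K\in\mathscr K(q,\kappa)}\frac{R_n(\tilde f;K)}{R_n(K)+n^{-1}}.$$
Both infima are over all estimators. The term $n^{-1}$ means that no estimator is asked to beat the parametric rate.

## 4. Convergence rates uniformly over all classes.

**4.1. Main results.** In all three theorems, $1<p<\infty$ and $0<q\le1$.

**THEOREM 4.1.** (i) *For each $\kappa\ge1$ there is a constant $D=D(p,q,\kappa,A,c)$ such that, for all $n\ge2$ and all $K\in\mathscr K(q,\kappa)$,*
$$R_n(\hat f;K)\le D\{(\log n)^{1-q/p}R_n(K)+n^{-1}\}.$$
*When $p=2$, the same holds for $\hat f_B$.*

(ii) *There is $\kappa_0=\kappa_0(p,q)$ such that, for each $\kappa\ge\kappa_0$,*
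$$\Pi_n(p,q,\kappa)\asymp(\log n)^{1-q/p}\qquad\text{as }n\to\infty .$$

Next we treat classes with a polynomial rate. Given $s>0$, put
$$\tau=\frac p{1+2s},\qquad\text{so that}\qquad1-\frac\tau p=\frac{2s}{1+2s}.$$
The condition $s>(p/q-1)/2$ is the same as $q>\tau$. Let $N_i(x)$ be the number of $j$ with $|\beta_{ij}(f)|>x$.

**THEOREM 4.2.** *Let $s>(p/q-1)/2$, and fix $K\in\mathscr K(q,\kappa)$ for some $\kappa$. The following are equivalent:*

(a) $R_n(K)=O(n^{-2s/(1+2s)})$;

(b) *there is $M$ such that $N_i(x)\le M2^i(2^{-i(s+1/2)}/x)^q$ for all $f\in\mathscr F(K)$, $i\ge0$ and $x>0$;*

(c) $R_n(\hat f;K)=O(n^{-2s/(1+2s)})$.

*When $q=1$, they are also equivalent to*

(d) *$\mathscr F(K)$ is bounded in $B_{s,1,\infty}$, that is, $\sup_{f\in\mathscr F(K)}\sup_i2^{i(s-1/2)}\sum_j|\beta_{ij}(f)|<\infty$.*

**THEOREM 4.3.** *Let $0<s\le(p/q-1)/2$.*

(i) *If $K\in\mathscr K(q,\kappa)$ for some $\kappa$, and $R_n(K)=O(n^{-2s/(1+2s)})$, then*
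$$R_n(\hat f;K)=O\{(n^{-1}\log n)^{2s/(1+2s)}\}.$$

(ii) *There are $\kappa_0=\kappa_0(p,q,s)$ and positive constants $D_1,D_2$, depending only on $p,q,s,A$, with the following property. For any countable collection of sequences of estimators there is a set $K\in\mathscr K(q,\kappa_0)$ such that*
$$R_n(K)\le D_1n^{-2s/(1+2s)}\qquad\text{for all }n\ge2,$$
*while each sequence $(\tilde f_n)$ in the collection satisfies*
$$R_n(\tilde f_n;K)\ge D_2(n^{-1}\log n)^{2s/(1+2s)}\qquad\text{for all sufficiently large }n.$$

**4.2. Discussion.**

REMARK 4.1. *Mean integrated squared error.* Take $p=2$ and $q=1$. The penalty at rate $n^{-2s/(1+2s)}$ grows with $s$ until it reaches $(\log n)^{1/2}$ at $s=1/2$, and then disappears. The range with no penalty begins where the theorems of Hall, Kerkyacharian and Picard (1998) begin. Since $D$ does not depend on $K$, Theorem 4.1 also covers classes that change with $n$, a situation those authors call supra-minimax.

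REMARK 4.2. *The largest space.* Let $q=1$. For $s>(p-1)/2$, Theorem 4.2 identifies $B_{s,1,\infty}$ as the largest space in our family with rate $n^{-2s/(1+2s)}$. That such Besov balls have this rate is a result of familiar type. The point here is the converse, which applies to all estimators. For $s\le(p-1)/2$ there is no largest space. If there were, we could apply Theorem 4.3(ii) to rate-optimal estimators for its balls of radii $1,2,\dots$ and reach a contradiction.

REMARK 4.3. *Role of the assumptions.* Without (K2) the price is at least of order $\log n$. In the notation of Section 5.8, the hyperrectangle $\{\alpha_i\sum_{j\in S}\mu_j\psi_{ij}:|\mu_j|\le1\}$ satisfies (K1) and (K3). Estimating its $k_i$ coefficients gives risk at most $Cn^{-1}(w_ik_i)^{2/p}$. That section shows that an estimator which does not know $S$ has risk larger by a factor of order $\log n$ for some $S$.

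Without (K3) the price is of order $n$. The sinusoids of one frequency and amplitude at most $1/2$ satisfy (K1) and (K2), and have minimax risk $O(n^{-1})$. As the frequency varies we obtain infinitely many separated densities with values in $[1/2,3/2]$, and by Fano's lemma no estimator is uniformly consistent over them.

REMARK 4.4. *Scope.* For $\hat f_B$ we claim only Theorem 4.1 with $p=2$. We have not determined the price at $p=1$ or $p=\infty$, or for $\kappa<\kappa_0$.

## 5. Proof of the theorems.

**5.1. Summary.** Section 5.2 bounds $R_n(K)$ from below in terms of the coefficients of any one member of the class. Section 5.3 controls the stochastic errors, and Sections 5.4 and 5.5 deduce the upper bounds. Sections 5.6–5.8 construct the least favourable classes.

We write $C$ and $\gamma$ for large and small positive constants, which may change from line to line. They may depend on $p,q,\kappa,s,A,c$. Only in Section 5.5 may they depend on $K$.

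**5.2. Lower bounds for the minimax risk of a class.** Let $K\in\mathscr K(q,\kappa)$ and write $R_n=R_n(K)$. We start with a form of Assouad's lemma.

**LEMMA 5.1.** *Let $g_1,\dots,g_m$ be finite linear combinations of disjoint sets of wavelets, with $\|g_k\|_2\le\varepsilon$. Suppose that, for all signs, $g_\sigma=\sum\sigma_kg_k$ lies in $K$ and $\|g_\sigma\|_\infty\le1/2$. Then $\|\sum g_k\|_p\le CR_n^{1/2}$.*

PROOF. The densities $1+g_\sigma$ lie in $\mathscr F(K)$. If two sign vectors differ in one place, the Kullback–Leibler divergence between the laws of the samples is at most 8. The minimum of the two likelihoods therefore has integral at least $e^{-8}/2$ [Tsybakov (2009), Lemma 2.6].

Let $\sigma$ be uniform, let $\tilde f$ be any estimator, and put $\Delta_\lambda=|\beta_\lambda(\tilde f)-\beta_\lambda(g_\sigma)|$. If $\psi_\lambda$ occurs in $g_k$, then flipping $\sigma_k$ shows that $E\Delta_\lambda\ge\gamma|\beta_\lambda(g_k)|$. Summing over the wavelets that occur, and using unconditionality and Jensen's inequality,
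$$E\|\tilde f-1-g_\sigma\|_p\ge\gamma E\Big\|\sum\Delta_\lambda\psi_\lambda\Big\|_p\ge\gamma\Big\|\sum(E\Delta_\lambda)\psi_\lambda\Big\|_p\ge\gamma\Big\|\sum g_k\Big\|_p.\qquad\square$$

The third part of the next result is where translation invariance enters. For $a\ge1$ put
$$M_i(a)=\min\{a^qN_i(a\varepsilon),\,2^i\}.$$

**PROPOSITION 5.1.** *For every $h\in K$, $f\in\mathscr F(K)$ and $a\ge1$,*
$$\Big\|\sum_{i\le I}\sum_j\min\{|\beta_{ij}(h)|,\varepsilon\}\psi_{ij}\Big\|_p\le CR_n^{1/2},\tag{5.1}$$
$$\Big\|\sum_{i>I}\sum_j\beta_{ij}(f)\psi_{ij}\Big\|_p\le CR_n^{1/2},\tag{5.2}$$
$$\sum_{i\le I}w_iM_i(a)\le C(nR_n)^{p/2}.\tag{5.3}$$

PROOF OF (5.1). Apply Lemma 5.1 to the functions $\gamma\min\{|\beta_{ij}(h)|,\varepsilon\}\psi_{ij}$, $i\le I$. For small $\gamma$ their signed sums lie in $K$, by (K3). By (2.2) these sums are bounded by $C\gamma\varepsilon2^{I/2}\le1/2$.

PROOF OF (5.2). At the fine levels, changing signs one at a time could destroy boundedness, so we change them in smooth groups. Fix $I'>I$ and let $v=\sum_{I<i\le I'}\sum_j\beta_{ij}\psi_{ij}$. Then $\|v\|_\infty\le C$. The functions $\phi_k(x)=(1-2^I|x-x_{Ik}|)_+$ form a partition of unity. Hence $v=\sum_kv_k$, where
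$$v_k=\sum_{I<i\le I'}\sum_j\phi_k(x_{ij})\beta_{ij}\psi_{ij}.$$

Consider the even values of $k$. The corresponding $v_k$ involve disjoint sets of wavelets, and their signed sums lie in $\kappa K$. The function $\phi=\sum\sigma_k\phi_k$ is bounded by 1 and has Lipschitz constant $2^I$. So (2.1) gives
$$\Big|\sum\sigma_kv_k(x)-\phi(x)v(x)\Big|\le\sum_{i>I}\sum_j2^I|x-x_{ij}|\,b_i|\psi_{ij}(x)|\le C\sum_{i>I}2^{I-i}.$$
Thus the signed sums are uniformly bounded.

To bound $\|v_k\|_2$, split $f$ into its restrictions to the arc $\{|x-x_{Ik}|\le2^{1-I}\}$ and to the complement. The squared coefficients of the first part sum to at most $4A^22^{-I}$. At level $i$ there are at most $2^{i-I+1}$ positions with $\phi_k(x_{ij})\ne0$. At these positions the coefficients of the second part are at most $C2^{-i/2}2^{I-i}$, by (2.1). Hence $\|v_k\|_2^2\le C2^{-I}\le C/n$.

Lemma 5.1, applied to the $\gamma v_k$, now gives $\|\sum_{k\text{ even}}v_k\|_p\le CR_n^{1/2}$. The odd values are treated in the same way. Let $I'\to\infty$.

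PROOF OF (5.3). Let $\Lambda=\{(i,j):i\le I,\ |\beta_{ij}|>a\varepsilon\}$. Take independent random signs $\sigma_\lambda$ and an independent uniform $U\in\mathbb T$. By (K3) and (K2),
$$H=\kappa^{-1}a\varepsilon\sum_{\lambda\in\Lambda}\sigma_\lambda\psi_\lambda(\cdot-U)\in K.$$
Say that $H$ *hits* an index $\lambda$ if $|\beta_\lambda(H)|\ge a\varepsilon/(2\kappa)$.

By (2.1) there is $\delta\in(0,1/2)$ such that $\int\psi_{ij}(\cdot-u)\psi_{ij'}\ge1/2$ whenever $|u+x_{ij}-x_{ij'}|\le\delta2^{-i}$. Fix $(i,j')$ with $i\le I$. With probability $2\delta2^{-i}N_i(a\varepsilon)$, the shift $U$ satisfies this condition for some $(i,j)\in\Lambda$. In that case, whatever the other signs, at least one value of $\sigma_{ij}$ produces a hit. So $H$ hits $(i,j')$ with probability at least $\delta2^{-i}N_i(a\varepsilon)$.

Take $m=\lceil a^q\rceil$ independent copies of $H$. Let $\Gamma$ be the set of indices at levels $i\le I$ that are hit by some copy. Since $1-e^{-x}\ge\min(x,1)/2$,
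$$EW(\Gamma)\ge\frac\delta2\sum_{i\le I}w_iM_i(a).$$
Fix a realization for which $W(\Gamma)$ is at least this large. Partition $\Gamma$ into sets $\Gamma_1,\dots,\Gamma_m$, according to the first copy that hits each index. By (K3), each function $a\varepsilon(2\kappa^2)^{-1}\sum_{\Gamma_k}\psi_\lambda$ lies in $K$. By (K1), so does $m^{-1/q}$ times their sum. As $m^{1/q}\le2^{1/q}a$, we obtain
$$2^{-1-1/q}\kappa^{-2}\varepsilon\sum_{\lambda\in\Gamma}\psi_\lambda\in K.$$
Now (5.1) and (2.3) give $\varepsilon W(\Gamma)^{1/p}\le CR_n^{1/2}$. $\square$

**5.3. Large deviations.** Put $z_{ij}=\tilde\beta_{ij}-\beta_{ij}$.

**LEMMA 5.2.** *There is $C_0=C_0(A)$ such that, for every set $B$ of $k\ge1$ positions at one level $i$ and every $t>0$,*
$$P\Big(\sum_{j\in B}z_{ij}^2>t/n\Big)\le\exp(5k-t/C_0).$$

PROOF. Let $y_j=\hat\beta_{ij}-\beta_{ij}$ and $\rho=(t/n)^{1/2}$. Clipping ensures that $z_{ij}$ lies between 0 and $y_j$, and that $|z_{ij}|\le2b_i$. On the event in question, shrink $(z_{ij})_{j\in B}$ to Euclidean length $\rho$. Then round each coordinate towards zero to a multiple of $\rho/(2k^{1/2})$. The resulting vector $v$ satisfies
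$$\rho/2\le\|v\|_{\ell_2}\le\rho,\qquad|v_j|\le2b_i,\qquad\sum v_jy_j\ge\|v\|_{\ell_2}^2\ge\rho^2/4.$$
The number of possible $v$ is at most the number of integer vectors of squared length at most $4k$. This is at most $e^{4k}(\sum_{l\in\mathbb Z}e^{-l^2})^k\le e^{5k}$.

For fixed $v$, the sum $\sum v_jy_j$ is the centred sample mean of $\sum v_j\psi_{ij}$. That function has variance at most $A\rho^2$, and by (2.2) it is bounded by a multiple of $A$. Bernstein's inequality gives $P(\sum v_jy_j\ge\rho^2/4)\le e^{-t/C_0}$. $\square$

For $i\le I$, let $G_i$ be the event that, for every $1\le k\le2^i$, fewer than $k/2$ of the $|z_{ij}|$ exceed $t_{ik}$. Put $\ell_k=\log(e2^i/k)\ge1$ and $k'=\lceil k/2\rceil$. There are at most $e^{2k'\ell_k}$ sets of $k'$ positions. Lemma 5.2 and the monotonicity of $k\ell_k$ give
$$P(G_i^c)\le\sum_k\exp\{-(c/C_0-7)k'\ell_k\}\le\sum_ke^{-5k\ell_k}\le2^{-4i}.\tag{5.4}$$

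Let $d_{ij}=\beta_{ij}(\hat f)-\beta_{ij}$. For $i\le I$ we always have $|d_{ij}|\le|z_{ij}|+C\varepsilon(i+1)^{1/2}$. Also $Ez_{ij}^4\le C\varepsilon^4$, by Lemma 5.2. Hence (2.2), (5.4) and the inequalities of Minkowski and Cauchy–Schwarz give
$$\Big(E\Big\|\sum_{i\le I}\mathbf 1_{G_i^c}\sum_jd_{ij}\psi_{ij}\Big\|_\infty^2\Big)^{1/2}\le C\varepsilon\sum_i2^{i/2}2^{i/4}2^{-i}\le C\varepsilon.\tag{5.5}$$
So the levels at which $G_i$ fails contribute only $C/n$ to the risk. Call the remaining levels $i\le I$ *good*.

**LEMMA 5.3.** *At a good level, $|\hat B_i|\le2N_i(\varepsilon)$. Moreover, for every $a>0$,*
$$\#\{j:|d_{ij}|>a\varepsilon\}\le\min\Big\{3N_i(a\varepsilon/2)+2e^{-3a^2/(4c)}N_i(\varepsilon),\ \ 3e\,2^ie^{-a^2/(9c)}\Big\}.\tag{5.6}$$

PROOF. Put $\nu(x)=e2^i\exp(-nx^2/c)$, so that $\nu(t_{ik})=k$. By maximality of $\hat B_i$, fewer than $k$ discarded coefficients have $|\tilde\beta_{ij}|>2t_{ik}$. Any other $j$ with $|d_{ij}|>3t_{ik}$ has $|z_{ij}|>t_{ik}$. It follows that, for every $x>0$,
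$$\#\{j:|z_{ij}|>x\}\le\nu(x),\qquad\#\{j:|d_{ij}|>3x\}\le3\nu(x).$$
Indeed, if $\nu(x)<1$ then both sets are empty, by the case $k=1$. If $1\le\nu(x)\le2^i$, take $k=\lceil\nu(x)\rceil$. If $\nu(x)>2^i$ there is nothing to prove. This gives the second bound in (5.6).

Suppose that $k=|\hat B_i|\ge1$. More than half of the retained coefficients have $|\beta_{ij}|>t_{ik}\ge\varepsilon$. Thus $k\le2N_i(t_{ik})\le2N_i(\varepsilon)$. If $t_{ik}\ge a\varepsilon/2$, the retained coefficients number at most $2N_i(a\varepsilon/2)$. Otherwise, those with error above $a\varepsilon$ number at most $\nu(a\varepsilon)\le ke^{-3a^2/(4c)}$. Finally, at most $N_i(a\varepsilon)$ discarded coefficients have error above $a\varepsilon$. This gives the first bound. $\square$

In particular, $|d_{ij}|\le C\varepsilon(\log n)^{1/2}$ at good levels. For $i>I$ we have $|d_{ij}|=|\beta_{ij}|\le b\varepsilon$, so (5.6) holds there too, up to a constant factor.

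**5.4. Proof of Theorem 4.1(i).** By (5.2) and (5.5), only the good levels need be considered.

Errors with $|d_{ij}|\le2\varepsilon$ are bounded in modulus by
$$2\min(|\beta_{ij}|,\varepsilon)+2\varepsilon\mathbf 1\{j\in\hat B_i\}.$$
By (5.1), (2.3), Lemma 5.3 and (5.3) with $a=1$, they contribute at most $CR_n^{1/2}$ to the $L_p$ norm.

For $a\ge2$, the right-hand side of (5.6) is at most $Ca^{-q}\{M_i(a/2)+M_i(1)\}$. So (5.3) shows that, over the good levels,
$$W\{\lambda:|d_\lambda|>a\varepsilon\}\le Ca^{-q}(nR_n)^{p/2}.$$
By (2.4), the errors above $2\varepsilon$ contribute at most
$$CR_n^{1/2}\sum_{2\le a\le C(\log n)^{1/2}}a^{1-q/p}\le CR_n^{1/2}(\log n)^{(1-q/p)/2}.$$
This proves the result for $\hat f$.

For $\hat f_B$, with $p=2$, redefine $G_i$ as the event that $\sum_Bz_{ij}^2\le c|B|/n$ for every block at level $i$. Lemma 5.2 gives $P(G_i^c)\le2^{-4i}$, and (5.5) holds as before. On $G_i$, the triangle inequality bounds the squared error of a block by $9\min(\sum_B\beta_{ij}^2,\,c|B|/n)$, whether it is kept or discarded. The squared error at a good level is therefore at most a constant multiple of
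$$\min\Big\{\sum_j\min(\beta_{ij}^2,\varepsilon^2\log n),\ 2^i\varepsilon^2\Big\}\le\sum_j\min(\beta_{ij}^2,\varepsilon^2)+4\varepsilon^2\sum_{1\le a\le(\log n)^{1/2}}a^{2-q}M_i(a).$$
By (5.1) and (5.3), the sum over $i\le I$ is at most $C(\log n)^{1-q/2}R_n$. The levels $i>I$ are again covered by (5.2). $\square$

**5.5. Proofs of Theorems 4.2 and 4.3(i).** In Theorem 4.2 it is clear that (c) implies (a). For $q=1$, (d) implies (b) by Markov's inequality.

*Proof that* (a) *implies* (b) *and, for $q=1$,* (d). Given a large $i$, take $n=\lfloor\gamma2^{i(1+2s)}\rfloor$, so that $i\le I$. By (a), $(nR_n)^{p/2}\le Cn^{\tau/2}$. Choosing $\gamma$ small makes this an arbitrarily small fraction of $2^{ip/2}=w_i2^i$. Then (5.3) forces $M_i(a)<2^i$, and so $N_i(a\varepsilon)\le2^ia^{-q}$ for $a\ge1$. The same bound is trivial for $a<1$. Since $\varepsilon\asymp2^{-i(s+1/2)}$, this is (b).

If $q=1$, average the translates of $\kappa^{-1}\sum_j|\beta_{ij}|\psi_{ij}$ by the multiples of $2^{-i}$. This shows that $\kappa^{-1}\bar\beta_i\sum_j\psi_{ij}\in K$, where $\bar\beta_i=2^{-i}\sum_j|\beta_{ij}|$. By (5.1) and (2.3),
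$$\min(\kappa^{-1}\bar\beta_i,\varepsilon)\,2^{i/2}\le CR_n^{1/2}.$$
For small $\gamma$ the right-hand side is less than $\varepsilon2^{i/2}$. Hence $\bar\beta_i\le\kappa\varepsilon$, which is (d). In both arguments, the finitely many small $i$ are covered by $|\beta_{ij}|\le b$.

*Proof that* (b) *implies* (c). Put $\rho_i=2^{-i(s+1/2)}/\varepsilon$ and choose $q'\in(\tau,q)$. At good levels, and at levels $i>I$, (5.6) gives
$$\#\{j:|d_{ij}|>a\varepsilon\}\le C2^i\min\{(\rho_i/a)^q,\ e^{-a^2/(9c)}\}.$$
Bound the minimum either by its second term, or by the geometric mean with weights $q'/q$ and $1-q'/q$. Integrating against $a^{p-1}\,da$ yields
$$\sum_j|d_{ij}|^p\le C\varepsilon^p2^i\min(1,\rho_i^{q'}).$$
Since $w_i2^i=(\rho_i\varepsilon)^{-\tau}$, inequality (2.2) gives
$$\Big\|\sum_jd_{ij}\psi_{ij}\Big\|_p\le C\varepsilon^{1-\tau/p}\min(\rho_i^{-\tau},\rho_i^{q'-\tau})^{1/p}.$$
The sum over $i$ is at most $C\varepsilon^{1-\tau/p}$. Together with (5.5), this proves (c). $\square$

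*Proof of Theorem* 4.3(i). Let $0<x<b$ and $m=\lceil b^2/x^2\rceil$. Any coefficient with $|\beta_{ij}|>x$ exceeds $m^{-1/2}$ and lies at a level with $2^i\le m$. Applying (5.1) with sample size $m$, we find
$$W\{\lambda:|\beta_\lambda|>x\}\le C(mR_m)^{p/2}\le Cx^{-\tau}.$$
For $x\ge b$ the set is empty. By (5.6), $W\{\lambda:|d_\lambda|>a\varepsilon\}\le C(a\varepsilon)^{-\tau}$ over the good levels and the levels $i>I$. So (2.4) bounds their contribution to the norm by
$$C\sum_{a\le C(\log n)^{1/2}}(a\varepsilon)^{1-\tau/p}\le C(n^{-1}\log n)^{s/(1+2s)}.$$
Now use (5.5). $\square$

**5.6. Construction of the least favourable classes.** From here on, $q\le\tau<p$. Put
$$\eta=\tfrac12\min(1,p-\tau),\qquad k_i=\lceil2^{i(1-\eta)}\rceil,\qquad\alpha_i=(w_ik_i)^{-1/\tau}.$$
Then $\alpha_i\asymp2^{-i(p/2-\eta)/\tau}$ and $\alpha_i\le2^{-i/2}$.

For each $r\ge0$, let $S_r$ be a set of $k_r$ positions at level $r$. These *patterns* are arbitrary for the moment, and no constant below depends on them. The image of $S_r$ at level $i$ is
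$$S_{ri}=\{\lfloor2^ix_{rj}\rfloor:j\in S_r\}.$$
For $r,i\ge0$ and $m\in\mathbb Z/2^i\mathbb Z$, define the *atom* $\omega_{rim}$ to be the array equal to $2^{-|i-r|}\alpha_i^q$ on $\{i\}\times(S_{ri}+m)$ and zero elsewhere. Let $K_0$ consist of those $g\in L_2$ for which there are weights $\pi_\omega\ge0$, with $\sum\pi_\omega\le1$, such that
$$|\beta_\lambda(g)|^q\le\sum_\omega\pi_\omega\,\omega(\lambda)\qquad\text{for all }\lambda.\tag{5.7}$$
For $q=1$ this resembles the overlapping group norms of Jacob, Obozinski and Vert (2009). Because $|x+y|^q\le|x|^q+|y|^q$, the set $K_0$ satisfies (K1). It also satisfies (K3), with constant 1.

**LEMMA 5.4.** *There is $\kappa_0=\kappa_0(p,q,s)\ge1$ such that $g(\cdot-u)\in\kappa_0K_0$ for all $g\in K_0$ and $u\in\mathbb T$.*

PROOF. Let $T(\lambda',\lambda)=|\int\psi_\lambda(\cdot-u)\psi_{\lambda'}|^q$. This vanishes unless $|i-i'|\le1$, and in that case (2.1) gives
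$$T(\lambda',\lambda)\le C(1+2^{i'}|x_{ij}+u-x_{i'j'}|)^{-2}.$$
We have $|\beta_{\lambda'}(g(\cdot-u))|^q\le\sum_\lambda T(\lambda',\lambda)|\beta_\lambda(g)|^q$. So it is enough to bound the image under $T$ of each atom by a combination of atoms of total weight at most $C$.

Take $\omega_{rim}$ and a level $i'$ with $|i'-i|\le1$. Put $m'=\lfloor2^{i'}(m2^{-i}+u)\rfloor$. For each $j\in S_{ri}+m$, the point $x_{ij}+u$ is within $C2^{-i'}$ of $x_{i'l}$ for some $l\in S_{ri'}+m'$. Each $l$ serves a bounded number of $j$. Therefore
$$\sum_{j\in S_{ri}+m}T\big((i',j'),(i,j)\big)\le C\sum_{v\in\mathbb Z}(1+|v|)^{-2}\,\mathbf 1\{j'\in S_{ri'}+m'+v\}.$$
Finally, $2^{-|i-r|}\alpha_i^q\le C2^{-|i'-r|}\alpha_{i'}^q$. $\square$

Define
$$K=\{g:\ g(\cdot-u)\in\kappa_0K_0\text{ for all }u\}.$$
This set satisfies (K1) and (K2), and $K_0\subseteq K\subseteq\kappa_0K_0$. Hence $K\in\mathscr K(q,\kappa_0)$.

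**5.7. Estimation when the patterns are known.**

**PROPOSITION 5.2.** *For every choice of patterns and all $n\ge2$, $R_n(K)\le Cn^{-2s/(1+2s)}$.*

PROOF. We choose a member of the class whose residuals look like noise on each translate of a pattern. This follows the optimal recovery approach of Donoho, Johnstone, Kerkyacharian and Picard (1995).

*The estimator.* Let $\mathscr B$ consist of the complete levels $i\le I$, and the supports of the atoms $\omega_{rim}$ with $i\le I$ and $r\le2i$. There are at most $Cn^2$ such blocks, each of size at most $n$. Apply Lemma 5.2 to every subset of every block. With probability at least $1-C/n$, for all $B\in\mathscr B$ and $k\le|B|$, the $k$th largest value of $nz_\lambda^2$ in $B$ is at most
$$6C_0\log(e|B|/k)+4C_0k^{-1}\log n\le C\big[\{|B|+(\log n)^p\}/k\big]^{1/p}.$$
On this event there is a constant $C_1$ such that, for all $B\in\mathscr B$ and $a>0$,
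$$\#\{\lambda\in B:|\tilde\beta_\lambda-\beta_\lambda(f)|>a\varepsilon\}\le C_1a^{-2p}\{|B|+(\log n)^p\}.\tag{5.8}$$

Fix an $L_2$-dense sequence in $\mathscr F(K)$. Let $f^*$ be its first member which, substituted for $f$, satisfies (5.8) for all $B\in\mathscr B$ and $a\ge1$, with $4^pC_1$ in place of $C_1$. Put $f^*=1$ if there is none. On our event such a member exists, since any member within $\varepsilon/2$ of $f$ qualifies. The complementary event contributes at most $CA^2/n$ to the risk, so we work on the event from now on.

Put $d_\lambda=\beta_\lambda(f^*)-\beta_\lambda(f)$. Fix $a>0$, and let
$$\Lambda=\{\lambda:|d_\lambda|>a\varepsilon\},\qquad\delta_a=\min(1,a^{-2p}).$$
By the triangle inequality,
$$|\Lambda\cap B|\le C\delta_a\{|B|+(\log n)^p\},\qquad B\in\mathscr B.\tag{5.9}$$

*Coarse levels.* Define $i_s$ by $2^{i_s}\le n^{1/(1+2s)}<2^{i_s+1}$. Applying (5.9) to complete levels gives
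$$W(\Lambda\cap\{i\le i_s\})\le C\delta_a\sum_{i\le i_s}w_i\{2^i+(\log n)^p\}\le C\delta_a2^{i_sp/2}\le C\delta_a\varepsilon^{-\tau}.\tag{5.10}$$

*Fine levels.* Let $B$ be the support of any atom $\omega_{rim}$ with $i>i_s$. We claim that
$$|\Lambda\cap B|\le C\delta_a(k_r+k_i)\le C\delta_a2^{|i-r|}k_i.\tag{5.11}$$
Note that $|B|\le k_r$ and $(\log n)^p\le Ck_i$. If $i\le I$ and $r\le2i$, the claim follows from (5.9). If $i\le I$ and $r>2i$, apply (5.9) to the complete level and use $2^i\le k_r$. If $i>I$, then $|d_{ij}|\le2b\varepsilon$, so the intersection is empty unless $a<2b$. In that case $\delta_a\ge\gamma$, and the claim is trivial.

Let $\Lambda'$ be a finite nonempty subset of $\Lambda\cap\{i>i_s\}$, and put $\xi=q/\tau$. Our assumption on $s$ says precisely that $\xi\le1$. Since $\alpha_i^q=(w_ik_i)^{-\xi}$, inequality (5.11) gives
$$2^{-|i-r|}\alpha_i^q\,W(\Lambda'\cap B)\le2^{-|i-r|}\alpha_i^q\,\big(C\delta_a2^{|i-r|}w_ik_i\big)^{\xi}\,W(\Lambda')^{1-\xi}\le C\delta_a^\xi\,W(\Lambda')^{1-\xi}.$$
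Both $f-1$ and $f^*-1$ lie in $\kappa_0K_0$. By (5.7), $|d_\lambda|^q$ is bounded by a combination of atoms of total weight at most $2\kappa_0^q$. Therefore
$$(a\varepsilon)^qW(\Lambda')\le\sum_{(i,j)\in\Lambda'}w_i|d_{ij}|^q\le C\delta_a^\xi\,W(\Lambda')^{1-\xi},$$
that is, $W(\Lambda')\le C\delta_a(a\varepsilon)^{-\tau}$.

Combining this with (5.10) and (2.4), we obtain
$$\|f^*-f\|_p\le C\varepsilon^{1-\tau/p}\Big(\sum_{a\le1}a^{1-\tau/p}+\sum_{a>1}a^{-1}\Big)\le Cn^{-s/(1+2s)}.\qquad\square$$

**5.8. Estimation when the patterns are unknown.** Now choose the patterns independently, with $S_r$ uniform among the sets of $k_r$ positions at level $r$.

For large $n$, let $i$ be the least level with $\alpha_i\le(n^{-1}\log n)^{1/2}$, and write $k=k_i$. Then $\alpha_i\asymp(n^{-1}\log n)^{1/2}$ and $k\to\infty$. There is also $\zeta=\zeta(p,s)>0$ such that $4k2^{-i}\le n^{-\zeta}$ for all large $n$. For a set $S$ of $k$ positions, put
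$$f_S=1+\theta\alpha_i\sum_{j\in S}\psi_{ij}.$$
Here $\theta\in(0,1]$ is a constant so small that $\theta^2\le\zeta/4$ and, by (2.2), $\|f_S-1\|_\infty\le1/2$. The atom $\omega_{ii0}$ shows that $f_{S_i}\in\mathscr F(K)$.

By (2.3), there is a number
$$\rho=\gamma\alpha_i(w_ik)^{1/p}\asymp(n^{-1}\log n)^{s/(1+2s)}$$
such that $\|f_S-f_{S'}\|_p\ge2\rho$ whenever $|S\cap S'|\le k/2$.

Let $\tilde f_n$ be any estimator, and let $E_S$ be the event that $\|\tilde f_n-f_S\|_p<\rho$. Fix the data, and suppose that $E_{S'}$ occurs for some $S'$. Then every $S$ for which $E_S$ occurs shares more than $k/2$ points with $S'$. The proportion of such $S$ is at most
$$2^k(k2^{-i})^{k/2}\le n^{-\zeta k/2}.$$
So the average over $S$ of $P_1(E_S)$ is at most $n^{-\zeta k/2}$, where $P_1$ refers to the uniform density. By the Cauchy–Schwarz inequality,
$$P_{f_S}(E_S)^2\le(1+\theta^2\alpha_i^2k)^nP_1(E_S)\le n^{\theta^2k}P_1(E_S).$$
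By Markov's inequality, the proportion of $S$ with $P_{f_S}(E_S)\ge1/2$ is at most $4n^{-\zeta k/4}$. Thus, outside a set of patterns of probability at most $4n^{-\zeta k/4}$,
$$R_n(\tilde f_n;K)\ge\rho^2/2\ge D_2(n^{-1}\log n)^{2s/(1+2s)}.\tag{5.12}$$

The exceptional probabilities are summable in $n$. By the Borel–Cantelli lemma, for a given sequence of estimators, almost every choice of patterns satisfies (5.12) for all large $n$. The same then holds for countably many sequences at once. Together with Proposition 5.2, this proves Theorem 4.3(ii).

Finally, take $s=(p/q-1)/2$, so that $\tau=q$ and $2s/(1+2s)=1-q/p$. The exceptional probability is less than 1 once $n$ exceeds a number that does not depend on the estimator. For such $n$, (5.12) and Proposition 5.2 give
$$\Pi_n(p,q,\kappa)\ge\gamma(\log n)^{1-q/p}\qquad\text{for }\kappa\ge\kappa_0.$$
With Theorem 4.1(i), this proves Theorem 4.1(ii). $\square$
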